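# Limits of Policy-Independent Poisson Bounds for NPG in Queueing Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Murthy, Grosof, Maguluri and Srikant choose the step sizes of Natural Policy Gradient (NPG) from a policy-independent bound on the *action gap*, the spread of the state-action values at a state. Their bound is quadratic in the total queue length $|q|$. We determine how far it can be improved. Under their general assumptions the exponent $2$ is optimal. For their MaxWeight-based policy class, the best exponent attainable with polynomial constants is exactly $3/2$. In particular, we construct lightly loaded networks with independent binomial arrivals and $O(\log |q|)$ queues in which the way MaxWeight breaks a single tie changes the expected future cost by $|q|^{3/2}$, up to logarithmic factors. We also prove a linear bound for every fixed network, and show that its slope must in general be exponential in the number of queues.

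## 1 Introduction

Policy optimization in a queueing network repeatedly compares two schedules through their effect on all future delay. The size of this effect determines the step size in the analysis of NPG in [1]. There it is bounded by $O(|q|^2)$, uniformly over policies, by bounding the solution of Poisson's equation itself. Several observations suggest that the truth is linear:

(a) In a single queue the relative value function is quadratic, so its increments are linear.

(b) The noiseless experiments of [1] succeed with step sizes of order $1/|q|$.

(c) For scheduling problems, [1] uses policies that mostly follow MaxWeight when queues are long. The fluid model of MaxWeight is nonexpansive, so one expects a misplaced packet to cost $O(1)$ per slot until the network drains.

We show that this intuition is correct for a fixed network, but only at a price exponential in its size. Let $K$ be the number of queues, and let $L$ bound the arrivals and service at a queue in one slot. Our contributions are as follows.

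1. **Lower bound:** We construct networks that satisfy all the assumptions of [1], and in which the action gap of MaxWeight reaches $|q|^{3/2}/\mathrm{poly}(K,L)$ at a state with $|q|=L^{\Theta(K)}$. The asymptotic slope of the gap is $L^{\Omega(K)}$, so no additive constant can repair a linear bound with polynomial slope. Both statements hold for every tie-breaking rule.

2. **Matching upper bound:** For every single-hop switched network, and uniformly over the MaxWeight-based class of [1], the gap is at most $|q|\min\{\sqrt{|q|},(KL)^{O(K)}\}$ up to polynomial factors.

3. **Unit service rates:** The exponent $3/2$ is also attained by schedules in $\{0,1\}^K$, in very light traffic.

4. **General policies:** Outside the MaxWeight-based class, the quadratic bound is tight already for two queues.

### 1.1 Related Work

Lyapunov bounds for Poisson's equation under a fixed policy are due to Glynn and Meyn [2]. The closest results to ours are the policy-independent quadratic bound of [1] and the bounds on NPG iterates started from MaxWeight in [3]. Increments of Poisson solutions are also central to Stein's method for queues, where they are estimated model by model [4]. We know of no earlier superlinear lower bound on these increments under MaxWeight.

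Sharifnassab, Tsitsiklis and Golestani [5] prove that a MaxWeight trajectory stays within a constant multiple of the cumulative arrival fluctuation from its fluid solution. Their constant comes from [6], where it is exponentially large and its necessity is left open. Fluctuations of random arrivals grow like $\sqrt t$, so that bound does not give linear action gaps. We compare two random trajectories directly. Exponentially long queues under MaxWeight are known in an adversarial model [7]. Our arrivals are i.i.d. and our mean queue lengths are small.

Several ingredients come from elsewhere. The $\sqrt t$ divergence of two runs of nonsmooth subgradient descent was identified by Bassily et al. [8], whose example has dimension of order $t$. Lemma A.1 is a version of the perceptron boundedness theorem [9], which was made quantitative in [10]. We include a proof for the integer case, using a convex set in the spirit of [11]. Obtaining very large solutions from linear systems with small coefficients is classical [12, 13]. The main task here is to make MaxWeight sustain such an amplification under random arrivals, and to show that it survives in the expected infinite-horizon cost.

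## 2 Model and Preliminaries

Write $|x|$ for the $\ell_1$ norm and $\|x\|$ for the Euclidean norm. A network consists of a schedule set $\mathcal A\subseteq\{0,\dots,L\}^K$ and i.i.d. arrival vectors $\xi_t\in\{0,\dots,L\}^K$. The state $q_t\in\mathbb Z_{\ge0}^K$ evolves as
$$q_{t+1}=(q_t-a_t+\xi_t)^+,\qquad a_t\in\mathcal A,$$
and the cost per slot is $|q_t|$. The network has *slack* $\epsilon\in(0,1]$ if $\mathbb E\xi+\epsilon\mathbf 1$ is dominated by a convex combination of schedules.

Consider a stationary randomized policy $\pi$ that reaches $0$ from every state with finite expected time and cost. Let $J_\pi$ be its average cost, and let $V_\pi(q)$ be the expected sum of $|q_t|-J_\pi$ before $0$ is reached. Then $V_\pi$ solves Poisson's equation:
$$V_\pi(q)=\sum_a\pi(a|q)Q_\pi(q,a),\qquad Q_\pi(q,a):=|q|-J_\pi+\mathbb E\,V_\pi\big((q-a+\xi)^+\big).\tag{1}$$
The *action gap* is
$$M_\pi(q):=\max_{a,a'\in\mathcal A}|Q_\pi(q,a)-Q_\pi(q,a')|.$$

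### 2.1 NPG and Soft-Thresholded MaxWeight

With exact evaluation, the algorithm of [1] updates $\pi(a|q)$ in proportion to $\pi(a|q)e^{-\eta_qQ_\pi(q,a)}$. The step size $\eta_q$ is inversely proportional to an upper bound on $\sup_\pi M_\pi(q)$. That paper assumes the following, with constants common to all policies.

- **(S1)** The chain is irreducible.
- **(S2)** Some $f\ge0$ with bounded increments, positive outside a finite set, satisfies $\mathbb E[f^2(q_1)-f^2(q)]\le-c_1|q|+c_2$ with $c_1>0$.
- **(S3)** Any state of $\{|q|\le2c_2/c_1\}$ leads to any other in a fixed number of steps, with probability bounded below.

It deduces the next property, with $G$ independent of the policy. We take this property as our only hypothesis on $V_\pi$.

**Assumption 2.1.** For some $G\ge1$ and all $q$, we have $|V_\pi(q)|\le G(1+|q|)^2$.

A schedule has *maximum weight* at $q$ if it maximizes $\langle a,q\rangle$. A *MaxWeight policy* [14] uses only such schedules, with any stationary rule for ties. For $\lambda>0$, let $\Pi_\lambda$ contain the policies that use another schedule at $q$ with probability at most
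$$\alpha(q):=\min\{1,1/(\lambda|q|)\}.$$
This contains the soft-thresholded class by which [1] obtains (S2) in scheduling problems. It also contains every MaxWeight policy.

## 3 Main Results and Discussion

### 3.1 Main Results

Below, $c$ and $m_0$ are absolute constants.

**Theorem 3.1 (Lower bound).** *Let $m\ge m_0$ and $b\ge100m$ be integers, and set $K=2m+4$, $L=100b$ and $R=b^m$. There is a network with slack $1$ and independent $\mathrm{Binomial}(L,1/L)$ arrivals at all queues, in which the class of all stationary policies satisfies (S1)–(S3) and Assumption 2.1 with $G\le L^c$. Every MaxWeight policy $\pi$ in this network has the following properties.*

*(a) At some state with $R^2\le|q|\le L^cR^2$, two maximum-weight schedules $a,a'$ satisfy*
$$Q_\pi(q,a')-Q_\pi(q,a)\ge R^3.$$

*(b) The asymptotic slope satisfies* $\displaystyle\limsup_{|q|\to\infty}M_\pi(q)/|q|\ge R/L^c$.

**Theorem 3.2 (Upper bound).** *Let $\Gamma=(3L\sqrt K)^{K+1}$. There is a universal polynomial $\mathsf p=\mathsf p(K,L,1/\epsilon,1/\lambda)$ such that, in every network with slack $\epsilon$, every $\pi\in\Pi_\lambda$ satisfying Assumption 2.1 obeys*
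$$M_\pi(q)\le \mathsf p\cdot(1+|q|)\Big(G+\min\big\{\sqrt{1+|q|},\ \Gamma\big\}\Big)\qquad\text{for all }q.$$

**Theorem 3.3 (Unit rates).** *Let $h$ be a sufficiently large power of two and $K=2100h$. There are a set $\mathcal A\subseteq\{0,1\}^K$, closed under taking subsets, and a number $R\ge h^{h-1}$ with the following property. For every arrival law on $\{0,1,2\}^K$ with $\mathbb P(\xi\ne0)\le R^{-4}$ and every MaxWeight policy $\pi$, one may take $G,1/\epsilon\le K^c$. Moreover, $M_\pi(q)\ge R^3/K$ at some state with $|q|\le K^cR^2$.*

**Proposition 3.4 (General policies).** *There is a two-queue network in which all stationary policies satisfy (S1)–(S3), and one of them has $\limsup_{|q|\to\infty} M_\pi(q)/|q|^2>0$.*

Section 4 outlines the arguments, and the Appendix contains the proofs.

### 3.2 Discussion

#### 3.2.1 The optimal exponent

Theorem 3.2 gives exponent $3/2$ with a constant polynomial in $K,L,1/\epsilon,1/\lambda$ and $G$. By Theorem 3.1(a), a bound $M_\pi(q)\le C(1+|q|)^\theta$ with $\theta<3/2$ requires $C\ge R^{3-2\theta}/L^{O(1)}$. This exceeds every such polynomial as $m$ grows. Hence $3/2$ is optimal.

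For $L\ge5000K$, large $K$, and polynomially bounded $G$, $1/\epsilon$ and $1/\lambda$, the two theorems also show that the best slope of a linear bound is $L^{\Theta(K)}$. By part (b), this remains true when an arbitrary additive constant is allowed.

#### 3.2.2 Step sizes

In the thresholded MDP of [1], the learner's action is executed with probability $\alpha(q)$, so its action gap is $\alpha(q)M_\pi(q)$. Theorem 3.2 bounds this uniformly over states and policies. With exact evaluation, the rule of [1] can therefore be run with a state-independent step size.

For fixed $\lambda$, Theorem 3.1 shows that this version of the rule can prescribe an exponentially small step. With polynomial constants, the rule permits steps of order $|q|^{-1/2}$ in the thresholded MDP, and no larger power of $|q|$.

#### 3.2.3 Sensitivity of MaxWeight

Without arrivals, Theorem 2 of [5] keeps a MaxWeight trajectory within a distance $C$ of its fluid solution. The proof of Theorem 3.3 gives two arrival-free trajectories that start within distance $\sqrt K$ and separate by $R/K^{O(1)}$. Since fluid solutions are nonexpansive, $C$ must be at least $K^{\Omega(K)}$, even with unit rates.

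#### 3.2.4 Scope

Our lower bounds concern Poisson's equation and the step sizes derived from it. They are not lower bounds on the number of NPG iterations. The schedule sets are purpose-built, and we do not know whether the input-queued switch admits a linear bound with polynomial constants.

## 4 Proof Outline and Key Insights

Start two copies $q_t,q'_t$ at $q$ and give them the same arrivals. Let them use $a$ and $a'$ in slot $0$ and follow $\pi$ afterwards. By (1) and optional stopping, every bounded stopping time $\tau\ge1$ satisfies
$$Q_\pi(q,a')-Q_\pi(q,a)=\mathbb E\Big[\sum_{t<\tau}\big(|q'_t|-|q_t|\big)+V_\pi(q'_\tau)-V_\pi(q_\tau)\Big].\tag{2}$$
All the proofs study $\Delta_t=q'_t-q_t$.

**Step 1 (Connection to the perceptron):** If both copies use maximum-weight schedules, then $\langle\Delta_t,a'_t-a_t\rangle\ge0$. Thus $\Delta_t$ performs a perceptron update. Its norm grows at most like $\sqrt t$, and it never exceeds $\Gamma$.

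**Step 2 (From paths to values):** A policy in $\Pi_\lambda$ departs from MaxWeight with probability $O(1/|q|)$, and each departure matters for $O(|q|)$ slots. These factors cancel. Summing Step 1 over the draining time gives Theorem 3.2.

**Step 3 (A lever and a latch):** We design schedules that make MaxWeight hold certain queue differences near the line $x_i=bx_{i-1}$, $1\le i\le m$. This is a lever: a push on $x_0$ lasting $R^2$ slots moves $x_0$ by $O(1)$ and $x_m$ by order $R$.

A further difference $z$ acts as a latch. It either rests near zero or oscillates with period two, and both modes correct the disturbances caused by arrivals. The two modes push $x_0$ with different forces. One tie selects the mode, which then persists for $R^2$ slots.

**Step 4 (From displacement to cost):** The displacement changes the total queue length by order $R$, and it persists while the network drains. A draining time $n$ therefore gives a cost difference of order $Rn$. Taking $n=2R^2$ proves part (a) of Theorem 3.1, and letting $n\to\infty$ proves part (b).

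## A Appendix

We drop the subscript $\pi$ and put $\ell=L\sqrt K$. The history of both copies up to the states at time $t$ is $\mathcal F_t$.

### A.1 Proof of Step 1

**Lemma A.1.** *Let $X=\{x\in\mathbb Z^K:\|x\|\le\ell\}$. There is a $1$-Lipschitz function $\Phi$ on $\mathbb R^K$ with $\Phi(\Delta)\ge\|\Delta\|$ and $\Phi(0)\le\Gamma$, such that $\Phi(\Delta-x)\le\Phi(\Delta)$ whenever $x\in X$ and $\langle\Delta,x\rangle\ge0$.*

*Proof.* For a linearly independent set $I\subseteq X$, let $\mathrm{vol}(I)$ be the square root of its Gram determinant, with $\mathrm{vol}(\emptyset)=1$. Integrality and Hadamard's inequality give $1\le\mathrm{vol}(I)\le\ell^{|I|}$. Define
$$\rho_I=\frac{\ell(3\ell)^{|I|}}{\mathrm{vol}(I)}\in[\ell,\Gamma],\qquad\Phi(\Delta)=\max_I\sqrt{\mathrm{dist}(\Delta,\mathrm{span}\,I)^2+\rho_I^2}.$$
Only the last assertion needs proof.

Let $I$ attain the maximum at $w=\Delta-x$, and let $P$ project onto $(\mathrm{span}\,I)^\perp$. It suffices to show $\|P\Delta\|\ge\|Pw\|$. This is clear if $Px=0$.

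Otherwise put $\sigma=\|Px\|\le\ell$, so that $\rho_{I\cup\{x\}}=3\ell\rho_I/\sigma$. Adding $x$ to $I$ lowers the squared distance from $w$ by $\langle Pw,x\rangle^2/\sigma^2$. Since $I$ is a maximizer,
$$\langle Pw,x\rangle^2\ge(9\ell^2-\sigma^2)\rho_I^2\ge8\ell^2\rho_I^2.$$
Comparing $I$ with $\emptyset$ gives $\|w-Pw\|\le\rho_I$. Since $\langle w,x\rangle\ge-\ell^2$, it follows that
$$\langle Pw,x\rangle\ge-\ell^2-\ell\rho_I\ge-2\ell\rho_I.$$
The two displays force $\langle Pw,x\rangle>0$. Hence $\|P\Delta\|=\|Pw+Px\|>\|Pw\|$. ∎

**Lemma A.2.** *Let $D_t$ count the slots before $t$ in which at least one copy uses a schedule that does not have maximum weight. On every sample path,*
$$\|\Delta_t\|\le\ell D_t+\min\{\ell\sqrt t,\Gamma\}.$$

*Proof.* In slot $t$, the difference first becomes $\Delta_t-x$ with $x=a'_t-a_t\in X$. Taking positive parts then moves each coordinate of the difference an integer amount toward zero, without crossing zero. This is a sequence of unit moves allowed by Lemma A.1, so it increases neither the norm nor $\Phi$.

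If both schedules have maximum weight, adding their optimality inequalities gives $\langle\Delta_t,x\rangle\ge0$. Then $\Phi$ does not increase, and the squared norm increases by at most $\ell^2$. In any other slot, the norm and $\Phi$ increase by at most $\ell$. Both bounds follow by induction. ∎

### A.2 Proof of Step 2 (Theorem 3.2)

Here $\mathsf p$ denotes a universal polynomial in $K,L,1/\epsilon,1/\lambda$ that may change between occurrences. Put $n=1+|q|$.

At any state $x$, the policy satisfies $\mathbb E\langle x,a\rangle\ge\langle x,\mathbb E\xi\rangle+\epsilon|x|-L/\lambda$. Let $r_0=(2L/\lambda+\ell^2)/\epsilon$. For $t\ge1$ and $\|q_t\|>r_0$, expanding the square and then applying Jensen's inequality gives
$$\mathbb E[\|q_{t+1}\|^2\mid\mathcal F_t]\le\|q_t\|^2-\epsilon\|q_t\|,\qquad\mathbb E[\|q_{t+1}\|\mid\mathcal F_t]\le\|q_t\|-\epsilon/2.\tag{3}$$
The same holds for the second copy.

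Let $\tau$ be the first $t\ge1$ at which either copy has norm at most $r_0$. By (3), for $t\ge1$,
$$\mathbb E[(\tau-t)^+\mid\mathcal F_t]\le\frac2\epsilon\min\{\|q_t\|,\|q'_t\|\},\qquad\mathbb E\sum_{1\le k<\tau}\|q_k\|\le\frac{\mathbb E\|q_1\|^2}\epsilon.\tag{4}$$
Thus $\mathbb E\tau\le\mathsf pn$. Since $\tau(\tau-1)/2=\sum_{1\le k<\tau}(\tau-k)$, we also have $\mathbb E\tau^2\le\mathsf pn^2$. Up to time $\tau$, both total queue lengths are at most $|q|+KL\tau$. Assumption 2.1 and dominated convergence therefore extend (2) to this $\tau$.

A departure from MaxWeight in slot $k<\tau$ contributes $\tau-k$ to $\sum_{t\le\tau}D_t$. For $1\le k<\tau$, the first copy departs with conditional probability at most $1/(\lambda\|q_k\|)$. Whatever happens in that slot, (4) and $\|q_k\|\ge\ell$ give
$$\mathbb E[\tau-k\mid\mathcal F_{k+1}]\le1+2(\|q_k\|+\ell)/\epsilon\le5\|q_k\|/\epsilon.$$
Adding the contributions of both copies and of slot $0$,
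$$\mathbb E\sum_{t\le\tau}D_t\le\Big(1+\frac{10}{\lambda\epsilon}\Big)\mathbb E\tau\le\mathsf pn.$$
By Lemma A.2, the sum in (2) has expected absolute value at most
$$\mathsf pn+\mathsf p\min\{\mathbb E\tau^{3/2},\Gamma\,\mathbb E\tau\}\le\mathsf pn\min\{\sqrt n,\Gamma\}.$$

Finally, $D_t$ has increments in $\{0,1\}$, so $D_\tau^2\le2\sum_{t\le\tau}D_t$. Lemma A.2 then gives $\mathbb E\|\Delta_\tau\|^2\le\mathsf pn$. Both terminal states have norm at most $r_0+\|\Delta_\tau\|$. By Assumption 2.1, the terminal terms in (2) contribute at most $\mathsf pGn$. ∎

### A.3 Proof of Step 3

The following lemma bounds $G$ in all three examples.

**Lemma A.3.** *If $\mathbb E[|q_1|\mid q_0=q]\le|q|-1/2$ for all $q\ne0$, then Assumption 2.1 holds with $G=6(KL)^3$.*

*Proof.* Put $d=KL$. The expected time to reach $0$ is at most $2|q|$. Away from $0$, the drift of $|q|^2$ is at most $-|q|+d^2$. The expected cost before reaching $0$ is therefore at most $|q|^2+2d^2|q|$. Applying this after one step from $0$ gives $J\le3d^3$. Hence $-6d^3|q|\le V(q)\le|q|^2+2d^2|q|$. ∎

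In this subsection and the next, $\mathsf p$ denotes a quantity bounded by an absolute power of $b$. We take $m_0$ large enough for the numerical inequalities below. In particular, $R=b^m$ dominates every $\mathsf p$.

#### A.3.1 The network

We use $m+2$ signed coordinates $u=(z,x_0,\dots,x_m)$, with unit vectors $e_z,e_0,\dots,e_m$. Let $\mathcal W$ consist of the *lever vectors* $w_i=e_i-be_{i-1}$, $1\le i\le m$, and the five *latch vectors*
$$be_z,\qquad7(be_z\pm e_0),\qquad be_z\pm2e_0.$$
A *move* is a vector
$$g=-19e_0+\sum_{w\in\mathcal W}\sigma_ww,\qquad\sigma_w\in\{-1,1\}.$$
Every move satisfies $\|g\|_\infty\le17b$.

Each coordinate $j$ is represented by two queues $q_j^+,q_j^-$. Define $u_j$ and $y_j$ by
$$q_j^+=y_j+2u_j,\qquad q_j^-=2y_j-u_j,\qquad\text{so that}\quad q_j^++q_j^-=3y_j+u_j.\tag{5}$$
Each move $g$ gives the schedule
$$a_j^+=1+40b+2g_j,\qquad a_j^-=1+80b-g_j.$$
Fix one such schedule $a^\circ$. We also include the $K$ schedules obtained by lowering one entry of $a^\circ$ by one. These never have maximum weight when all queues are nonempty.

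All service rates lie in $[6b,L-1]$, and the arrivals have mean $1$ and full support. Thus the slack is $1$, and (S2) holds with $f=\|q\|$. Under any action, the chain stays in place, or moves to any given lattice neighbour, with probability at least $L^{-KL}$. This gives (S1) and (S3).

Call a slot a *burst* if some queue receives more than $b$ packets. A burst has probability at most
$$K/(b+1)!\le b^{-b/2}\le R^{-50}.$$
In any other slot, every nonempty queue shrinks and every empty queue stays empty. So Lemma A.3 applies to all policies, and $G\le\mathsf p$.

#### A.3.2 The dynamics

The weight of the schedule given by $g$ is $5\langle g,u\rangle$ plus a term independent of $g$. While all queues hold at least $L$ packets, MaxWeight therefore chooses $\sigma_w=\operatorname{sign}\langle w,u\rangle$, with either sign allowed at zero. The coordinates then evolve as
$$u_{t+1}=u_t-g_t+\omega_t,\qquad y_{t+1}=y_t-40b\mathbf 1+\tilde\omega_t,\tag{6}$$
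where
$$\omega_j=\frac{2(\xi_j^+-1)-(\xi_j^--1)}5,\qquad\tilde\omega_j=\frac{(\xi_j^+-1)+2(\xi_j^--1)}5.$$
The noise $\omega$ has mean zero. It satisfies $\|\omega\|_\infty\le40b$ always, and $\|\omega\|_\infty\le b/2$ outside bursts.

If a queue ever falls below $L$, we continue $(u_t,y_t)$ by (6) with a fixed rule for ties, as an auxiliary process. Thus (6) holds for all $t$.

Put $Z=z/b$ and $Y=x_0/b^2$. Write the chosen move as
$$g=bs\,e_z-Fe_0+\sum_i\sigma_{w_i}w_i.$$
Always $1\le F\le37$ and $|s|\le17$. If $Z\ne0$, then $s$ has the sign of $Z$ and $|s|\ge1$. For $Y>0$ the values are as follows, and either adjacent row may occur on a boundary.

| Region | $\lvert s\rvert$ | $F$ |
|---|---|---|
| $\lvert Z\rvert<Y$ | $1$ | $1$ |
| $Y<\lvert Z\rvert<2Y$ | $15$ | $15$ |
| $\lvert Z\rvert>2Y$ | $17$ | $19$ |

Let $v=(1,b,\dots,b^m)$, $S=\|v\|^2$ and $U=\langle v,x\rangle$. Then $R^2\le S\le2R^2$ and $R\le|v|\le2R$. Since $v$ is orthogonal to the lever vectors,
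$$U_{t+1}=U_t+F_t+\langle v,\omega_t\rangle,\tag{7}$$
where $v$ is given a zero $z$-coordinate.

Define the residuals $r_i=x_i-bx_{i-1}$ and $\rho=\max_i|r_i|$. Solving backwards from $x_m$ gives $x=(x_m/R)v+\delta$ with $\|\delta\|_\infty\le\rho/(b-1)$. Projecting onto $v^\perp$ multiplies the sup norm by at most $1+R|v|/S\le3$. Hence
$$\|x-(U/S)v\|_\infty\le4\rho/b.\tag{8}$$

For an integer $n\ge2R^2$, let $q^{(n)}$ be the state with
$$z=4b,\qquad x=4b^2v,\qquad y_j=40bn+\lceil20b^2n/R\rceil\quad\text{for all }j.$$
Then $n\le|q^{(n)}|\le\mathsf pn$. Here $Z=Y=4$, so there is a tie. Let $a$ and $a'$ be maximum-weight schedules with $(s,F)=(1,1)$ and $(s,F)=(15,15)$, respectively. Primes refer to the copy that starts with $a'$.

#### A.3.3 The lever stays aligned

Let $N_t$ count the bursts before time $t$.

**Lemma A.4.** *In both copies and for all $t$,*
$$\rho_t\le3b^2+40b^2N_t,\qquad|Z_t|\le18+40N_t,\qquad\mathbb E(\rho_t+|z_t|)\le\mathsf p.$$

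*Proof.* In one slot, $r_i$ changes by
$$-(1+b^2)\sigma_{w_i}+\zeta_i+\langle w_i,\omega\rangle.$$
The term $\zeta_i$ comes from the neighbouring lever vectors and from $F$, and $|\zeta_i|\le39b$. The last two terms together have magnitude at most $b^2$ outside bursts, and at most $41b^2$ in a burst. If $|r_i|\le B$ with $B\ge3b^2$, the first term brings $|r_i|$ to at most $B-b^2$. This proves the first bound by induction.

Similarly, $|Z|\le B$ with $B\ge18$ implies $|Z-s|\le B-1$. The noise in $Z$ is at most $1/2$ outside bursts and $40$ in a burst. This proves the second bound.

For the third we use the argument of [15]. Let $X_t$ be $z_t$ or one of the residuals, and put $d=50b^2$ and $\theta=1/(2d^2)$. The initial value and the increments of $X_t$ are bounded by $d$. When $|X_t|>d$, the drift of $|X_t|$ is at most $-1$. Consequently
$$\mathbb E e^{\theta|X_{t+1}|}\le(1-\theta/2)\,\mathbb E e^{\theta|X_t|}+e,$$
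which gives $\mathbb E|X_t|\le2e/\theta^2$. ∎

#### A.3.4 The latch remembers the tie

Let $\mathcal E$ be the event that, for all $t\ge1$ and all queues $i$,
$$N_t\le\frac t{R^5},\qquad\Big|\sum_{k<t}(\xi_{k,i}-1)\Big|\le\frac{b^2R}{100}+\frac t{4R}.$$
By Doob's inequality for the reverse martingale $N_t/t$, the first condition fails with probability at most $R^{-45}$.

For the second, take $\theta=1/(4R)$ and note that $\log\mathbb Ee^{\pm\theta(\xi_i-1)}\le\theta^2$. The maximal inequality for nonnegative supermartingales bounds its failure probability by $2Ke^{-b^2/400}$. Since $\log R\le(b\log b)/100$, we obtain
$$\mathbb P(\mathcal E^c)\le R^{-40}.\tag{9}$$

**Lemma A.5.** *On $\mathcal E$, for all $t$,*
$$14\min\{t,R^2\}\le U'_t-U_t\le\mathsf pR^2.$$

*Proof.* On $\mathcal E$, the accumulated noise in (7) has magnitude at most $b^2R^2/50+t/2$. So in both copies
$$3.98\,b^2S+t/2\le U_t\le4.02\,b^2S+38t.\tag{10}$$
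By (8) and Lemma A.4, $|Y_t-U_t/(b^2S)|\le(12+160N_t)/b$. Hence, in both copies,
$$Y_t\ge\frac{15}4+\frac t{5b^2R^2}\quad\text{for all }t,\qquad Y_t\le\frac{17}4\quad\text{for }t\le R^2.\tag{11}$$
Put $T_1=200b^2R^2$. Since $T_1<R^5$, there is no burst before $T_1$. Until then the noise in $Z$ is at most $1/2$ per slot.

*The first copy rests.* We have $|Z_1|\le7/2$. If $|Z_t|\le7/2$, then $|Z_t|<Y_t$, so $F_t=1$ and $|Z_t-s_t|\le5/2$. By induction, $F_t=1$ for all $t<T_1$.

*The second copy oscillates.* We claim that $\big||Z'_t|-8\big|\le7/2$ for $1\le t\le R^2$. This holds at $t=1$, because $|Z'_1+11|\le1/2$.

By symmetry, suppose $Z'_t=8+d$ with $|d|\le7/2$. Then $Z'_t>Y'_t$, so $s'_t=16+\sigma$ with $\sigma=\operatorname{sign}(Z'_t-2Y'_t)$. By (11), $\sigma=\operatorname{sign}d$ whenever $|d|>1/2$. In all cases $|d-\sigma|\le5/2$, and so $|Z'_{t+1}+8|\le3$. This proves the claim, and it gives $F'_t\ge15$ for $t<R^2$.

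*Eventually both copies rest.* For $t\ge T_1$, (11) and Lemma A.4 give $Y_t>18+40t/R^5\ge|Z_t|$ in both copies. Hence $F_t=F'_t=1$.

The noise cancels in $U'_t-U_t=\sum_{k<t}(F'_k-F_k)$. Since $1\le F'_k\le37$ always, both bounds follow. ∎

### A.4 Proof of Theorem 3.1 (Step 4)

On $\mathcal E$, equations (8) and (10) and Lemma A.4 give $\|u_t\|_\infty\le6b^2n/R$ for $t\le n$, in both copies. The accumulated noise in each $y_j$ is at most $b^2n/R$, so $y_{t,j}\ge19b^2n/R$.

By (5), all queues therefore exceed $L$ up to time $n$. So on $\mathcal E$, (6) describes the true network throughout this period, and
$$|q_n|,\ |q'_n|\le\mathsf pn/R.\tag{12}$$

Let $B_t=|z_t|+|z'_t|+K(\rho_t+\rho'_t)$. By Lemma A.4, $\mathbb EB_t\le\mathsf p$. The copies share $y_t$. Thus (5), (8) and Lemma A.5 give, on $\mathcal E$ and for $t\le n$,
$$|q'_t|-|q_t|\ge\frac{7\min\{t,R^2\}}R-B_t,\qquad|\Delta_t|\le\mathsf pR+3B_t.\tag{13}$$

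On every sample path, $|q_n|,|q'_n|\le\mathsf pn$. Also $3\ell\le b^2$, so Lemma A.2 gives $|\Delta_t|\le\sqrt K\,\Gamma\le R^5$. Combining this with (9) and (13),
$$\mathbb E\sum_{t<n}\big(|q'_t|-|q_t|\big)\ge7R(n-R^2)\,\mathbb P(\mathcal E)-\mathsf pn-R^{-35}n\ge3Rn.\tag{14}$$
It remains to bound the terminal terms of (2) with $\tau=n$.

**Part (a).** Take $n=2R^2$. By Assumption 2.1, (9) and (12), the terminal terms have expected absolute value at most $\mathsf pR^2$. Therefore
$$Q(q^{(n)},a')-Q(q^{(n)},a)\ge6R^3-\mathsf pR^2\ge R^3.$$

**Part (b).** Let $\kappa>\limsup M(q)/|q|$, and choose $\kappa_0\ge0$ with $M(q)\le\kappa|q|+\kappa_0$ for all $q$. Let $\mathbf e$ be the unit vector of any queue. Equation (1) gives
$$Q(q+\mathbf e,a^\circ)=1+Q(q,a^\circ-\mathbf e),\qquad|V(q)-Q(q,a^\circ)|\le M(q).$$
Since $a^\circ-\mathbf e\in\mathcal A$, it follows that $|V(q+\mathbf e)-V(q)|\le1+2M(q)+M(q+\mathbf e)$. Summing along a shortest lattice path,
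$$|V(q'_n)-V(q_n)|\le|\Delta_n|\,\big(3\kappa(|q_n|+|q'_n|)+3\kappa_0+1\big).$$

Use (12) and (13) on $\mathcal E$, and use (9) with the pathwise bounds on $\mathcal E^c$. The expectation of the right side is then at most $\mathsf p\kappa n+C$, with $C$ independent of $n$. Now (2) and (14) give
$$\mathsf p\kappa n+\kappa_0\ge M(q^{(n)})\ge3Rn-\mathsf p\kappa n-C.$$
Letting $n\to\infty$ yields $\kappa\ge R/\mathsf p$. ∎

### A.5 Proof of Theorem 3.3

Here $\mathsf p$ denotes a quantity bounded by an absolute power of $K$.

**The lever.** Let $H$ be the $h\times h$ Sylvester–Hadamard matrix. For $u=(x,\bar x)\in\mathbb R^{2h}$, let $Au$ list the $2h-1$ forms
$$\bar x_i-(Hx)_i\quad(i\le h),\qquad x_{i+1}-(H^\top\bar x)_i\quad(i<h).$$
The matrix $A$ has entries in $\{0,\pm1\}$. It is the difference of a matrix with orthonormal rows and one with orthogonal rows of length $\sqrt h$. So its $2h-1$ singular values are at least $\sqrt h-1$.

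Its kernel is spanned by $v=(x,Hx)$ with $x_i=h^{i-1}$. Put $R=\|v\|$ and $T=R^2$. Since $\mathbf 1^\top Hx=h$, for large $h$ we have
$$v_1=1,\qquad\langle\mathbf 1,v\rangle\ge h^{h-1}\ge\frac R{2\sqrt h},\qquad\|Ap\|_\infty\ge\frac{\|p\|}2\quad\text{for }p\perp v.\tag{15}$$
For $\beta\in\{0,1\}$, the *moves of type $\beta$* are $g=-\beta e_1\pm4A_i$, where $A_i$ is a row of $A$. They satisfy $\|g\|_\infty\le5$ and $\|g\|^2\le50h$.

**The network.** Each coordinate $j$ has two pools of $25$ queues. The pool totals $q_j^\pm$ define $u_j$ and $y_j$ by (5). To *implement* $g$ means to serve, for every $j$, any $10+2g_j$ queues of the first pool and any $20-g_j$ queues of the second. If there are no arrivals and no queue is empty, this sends $u$ to $u-g$ and $y$ to $y-10\cdot\mathbf 1$.

There are also four groups of $500h$ queues, arranged in a $2\times2$ array. A schedule of type $0$ implements a move of type $0$ and serves one row of the array. A schedule of type $1$ implements a move of type $1$ and serves one column. The set $\mathcal A$ consists of these schedules and their subsets.

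Every singleton is a schedule, so the slack is at least $1/(2K)$. MaxWeight serves a packet at every nonzero state, so Lemma A.3 applies.

**The initial state.** Take $u=0$, with equal lengths within each pool. Let each $y_j$ be a multiple of $25$ in $[10T+5R,10T+6R]$. Give each array queue $\lceil T/2\rceil+1$ packets. Add one packet to half the queues in each of the two top groups.

Let $a$ implement a move of type $0$ and serve the top row. Let $a'$ implement a move of type $1$ and serve only the top-left group of the array. Call the resulting copies $0$ and $1$.

**Dynamics without arrivals.** We show by induction that copy $\beta$ uses only moves of type $\beta$ before time $T$, and that no queue empties by then.

MaxWeight serves the longest queues in each pool, so lengths within a pool differ by at most one. Up to a term independent of $g$, the best implementation of $g$ thus has weight $\langle g,u\rangle/5$ plus an error in $[0,100h]$. So the chosen move maximizes $\langle g,u\rangle$ within its type up to an error of $500h$.

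Let $p$ be the projection of $u$ onto $v^\perp$. By (15), $\langle g,p\rangle\ge\|p\|-500h$. Therefore
$$\|p_{t+1}\|^2\le\|p_t\|^2-2\|p_t\|+1050h.$$
Since $p_0=0$ and $\|g\|\le5h$, this gives $\|p_t\|\le530h$. Moreover $\langle v,g\rangle=-\beta$, so
$$u_t=\beta tv/R^2+p_t.\tag{16}$$
For $t\le T$ it follows that $|u_{t,1}|\le531h$. Hence the best pool weights of the two types differ by at most $531h/5+100h<250h$.

Now consider the array. In copy $0$, the heavier row outweighs both columns by $250h$. Serving it gives the other row the same lead. In copy $1$, after slot $0$, the heavier column outweighs both rows by $250h$. Serving it gives the other column the same lead. Thus each copy keeps its type.

Each array queue is served in alternate slots, so it stays nonempty and holds $O(1)$ packets at time $T$. By (16), $\|u_t\|_\infty\le2R$, while $y_{t,j}\ge5R$. So the pool queues stay nonempty too. This completes the induction, and shows that $|q_T|,|q'_T|\le\mathsf pR$.

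**The cost.** By (5), (15) and (16), without arrivals
$$\sum_{t<T}\big(|q'_t|-|q_t|\big)\ge\sum_{t<T}\Big(\frac t{2\sqrt h\,R}-\mathsf p\Big)\ge\frac{R^3}{4\sqrt h}-\mathsf pR^2.$$
The terminal terms of (2) with $\tau=T$ are then at most $\mathsf pR^2$ in magnitude.

An arrival occurs before $T$ with probability at most $R^{-2}$. On that event the bracket in (2) has magnitude at most $\mathsf pR^4$. Hence, for large $h$,
$$M(q)\ge\frac{R^3}{4\sqrt h}-\mathsf pR^2\ge\frac{R^3}K.\qquad∎$$

### A.6 Proof of Proposition 3.4

Take $\mathcal A=\{(2,1),(1,3)\}$ and a small constant $\delta>0$. With probability $\delta^2$ the arrival vector is uniform on $\{0,\dots,4\}^2$, and otherwise it is zero. Conditions (S1)–(S3) follow as in A.3.1. Lemma A.3 gives a value of $G$ independent of $\delta$.

Let $\pi$ use $(2,1)$ when the first queue is strictly shorter, and $(1,3)$ otherwise. Start at $(n,n)$. Without arrivals, the first action is repeated until the system empties at time $n$. The total cost is $3n^2/4+O(n)$ for $(2,1)$, and $2n^2/3+O(n)$ for $(1,3)$.

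By Doob's inequality, with probability at least $1-\delta$, at most $\delta t$ of the first $t$ slots contain arrivals, simultaneously for all $t$. On this event, while the first action is repeated, each queue exceeds its arrival-free value by between $0$ and $4\delta t$. The arrival-free queue lengths differ by at least $\min\{t,n-t\}$. So the first action is repeated up to time $(1-5\delta)n$, and each copy stays within $O(\delta n+1)$ of its arrival-free path up to time $n$.

Off this event, the bracket in (2) with $\tau=n$ is $O(n^2)$. Therefore
$$M\big((n,n)\big)\ge n^2/12-O(\delta n^2+n),$$
with absolute implied constants. Taking $\delta$ small completes the proof. ∎
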